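# Bias, Variance, and Covariance of Proper Scores beyond Strict Propriety and Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The central result of Gruber's framework for uncertainty quantification is a bias-variance decomposition of strictly proper scores. It has a covariance term for dependent ensembles only in the case of kernel scores. We strengthen this result in three ways. First, we prove the decomposition for every proper score on every outcome space, which answers a question left open by Gruber. Second, we show under a mixture and a continuity condition, but without compactness, that the variance term is exactly the error which a single prediction can be guaranteed to remove. Third, we determine when a covariance term exists. We allow any stable rule for pooling the ensemble members and ask only that the ensemble error is determined by the joint laws of pairs of members. This happens if and only if the excess error is a squared distance between averaged link values, in an inner product which may depend on the target. For smooth scores and pools, a single ensemble size $m\ge5$ already forces this form. Kernel-type scores are precisely the case of a target-independent inner product. For the log score, no pooling rule gives a decomposition of any finite order in classification, whereas an exact covariance decomposition exists on a dense convex class of densities over any atomless standard probability space.

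# 1 Introduction

## 1.1 Motivation

A proper score evaluates a predicted distribution, whether the outcome is a class label, a real number, or an image. Splitting its expectation into noise, bias, and variance therefore gives measures of uncertainty for all these tasks at once. Gruber (2025) builds a framework on this idea, in which noise stands for aleatoric and variance for epistemic uncertainty.

Three questions remain. The underlying theorem assumes strict propriety, which fails for most scores derived from decision problems, and Gruber lists the non-strict case as an open challenge. Further, epistemic uncertainty should be reducible, but the theorem does not say whether any actual prediction removes the variance. Last, ensemble members are usually dependent. Gruber and Buettner (2024) express this dependence through covariances for kernel scores, but do not determine which other scores, or which other ways of combining members, allow the same.

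## 1.2 Overview

Pfau (2025) decomposes Bregman divergences with a strictly convex and differentiable generator, and Gruber and Buettner (2023) treat strictly proper scores of general distributions. The converse of Heskes (2025) concerns losses on $\mathbb R^d$ which vanish only on the diagonal, and the recent decomposition of Alamri et al. (2026) also assumes strict propriety. For ensembles, Ueda and Nakano (1996) derive a covariance term for the squared error. Wood et al. (2023) cover Bregman divergences with a diversity term, which involves all members jointly rather than in pairs.

Our **core contributions** are the following.

- We decompose all proper scores, without convexity or semicontinuity assumptions (Theorem 1), and identify the variance with the best guaranteed gain of a single prediction (Theorem 2).
- We classify the combinations of a proper score and a stable pooling rule which have a covariance decomposition (Theorem 3), and derive a converse of the kernel score result (Corollary 1).
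- We prove the classification from one fixed ensemble size under smoothness (Theorem 4).
- We show that, for the log score, the answer depends on the outcome space (Proposition 1 and Theorem 5).

## 1.3 Preliminaries

We first recall proper scores and the known decomposition. Then we formalize what it means for a covariance term to exist.

### 1.3.1 Proper Scores

Let $\mathcal P$ be a nonempty set of distributions on a measurable space $\mathcal Y$. It is convex only where we say so. A score is a function $S\colon\mathcal P\times\mathcal Y\to\mathbb R$ such that $S(P,\cdot)$ is $Q$-integrable for all $P,Q\in\mathcal P$. We write
$$L(P,Q):=\mathbb E_{Y\sim Q}[S(P,Y)].$$

**Definition 1** (Gneiting and Raftery, 2007). The **entropy** and the **divergence** of $S$ are $H(Q):=L(Q,Q)$ and $D(P,Q):=L(P,Q)-H(Q)$. The score is **proper** if $D\ge0$, and **strictly proper** if also $D(P,Q)=0$ implies $P=Q$.

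A **random prediction** is a random element $\hat P$ of $\mathcal P$ such that $L(\hat P,Q)$ is integrable for every $Q$. Its generalization error is $\mathbb E[L(\hat P,Q)]$. This equals $\mathbb E[S(\hat P,Y)]$ for an independent target $Y\sim Q$ whenever $S(\hat P,Y)$ is jointly measurable and integrable.

### 1.3.2 Bregman Divergences and Bregman Information

Put $G:=-H$ and $\mathbf S(P):=-L(P,\cdot)$. The convex conjugate of $G$ at a function $f\colon\mathcal P\to\mathbb R$ is
$$G^*(f):=\sup_{R\in\mathcal P}\big(f(R)-G(R)\big).$$
We call $Q\in\mathcal P$ a **subgradient** of $G^*$ at $f$ if $G^*(f)$ is finite and the **functional Bregman divergence**
$$D_{G^*,Q}(f,g):=G^*(g)-G^*(f)-\big(g(Q)-f(Q)\big)$$
is nonnegative for all $g$. The **Bregman Information** (Banerjee et al., 2005) of a random function is $\mathbb B_{G^*}[\hat f]:=\mathbb E[G^*(\hat f)]-G^*(\mathbb E[\hat f])$, where $\mathbb E[\hat f]$ is taken pointwise.

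The theorem we improve reads as follows (Gruber and Buettner, 2023; Gruber, 2025). If $\mathcal P$ is convex, $S$ is strictly proper, and $G$ is lower semicontinuous, then
$$\mathbb E[L(\hat P,Q)]=D_{G^*,\mathbf S^{-1}}\big(\mathbf S(Q),\mathbb E[\mathbf S(\hat P)]\big)+\mathbb B_{G^*}[\mathbf S(\hat P)]+H(Q).\tag{1}$$
Here, the inverse $\mathbf S^{-1}$ selects the subgradient.

### 1.3.3 Ensembles and Pooling

Let $\mathcal E$ be the set of empirical measures $\frac1m\sum_{i=1}^m\delta_{P_i}$ on $\mathcal P$, for all $m\in\mathbb N$.

**Definition 2.** A **pool of size $m$** is a symmetric map $A\colon\mathcal P^m\to\mathcal P$ with $A(P,\dots,P)=P$. A **pooling rule** is a map $A\colon\mathcal E\to\mathcal P$ with $A(\delta_P)=P$; it defines a pool of every size. The rule is **stable** if
$$L\big(P,A((1-t)\delta_Q+t\nu)\big)\to L(P,Q)$$
as $t\downarrow0$ through the rationals, for all $P,Q\in\mathcal P$ and $\nu\in\mathcal E$.

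Stability says that a vanishing minority has vanishing influence. It holds for the **linear pool** $\frac1m\sum_iP_i$ on a convex $\mathcal P$.

**Definition 3.** The pair $(S,A)$ is **$k$-determined at size $m>k$** if, for each $Q$, the error $\mathbb E[L(A(\hat P_1,\dots,\hat P_m),Q)]$ is the same under any two finitely supported joint laws of the members with equal $k$-dimensional marginals. For a pooling rule, we omit the size if this holds for all $m>k$. For $k=2$, we say **pairwise determined**.

Every decomposition whose terms are computed from the laws of single members and of pairs implies pairwise determination. Our converse results therefore do not depend on how one defines a covariance.

# 2 A Bias-Variance Decomposition of All Proper Scores

In this section, we first remove the assumptions of Equation (1). We then show that the variance term can actually be removed from the error.

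## 2.1 Removing Strict Propriety

Without strictness, $\mathbf S$ need not have an inverse. The remedy is simple: the target itself is a subgradient, and we use it directly. The bias then becomes a Fenchel–Young gap in the sense of Blondel et al. (2020).

**Theorem 1.** *Let $S$ be a proper score and $\hat P$ a random prediction. Every $Q\in\mathcal P$ is a subgradient of $G^*$ at $\mathbf S(Q)$, and*
$$\underbrace{\mathbb E[L(\hat P,Q)]}_{\text{Generalization Error}}=\underbrace{D_{G^*,Q}\big(\mathbf S(Q),\mathbb E[\mathbf S(\hat P)]\big)}_{\operatorname{Bias}(\hat P,Q)}+\underbrace{\mathbb B_{G^*}[\mathbf S(\hat P)]}_{\operatorname{Var}(\hat P)}+\underbrace{H(Q)}_{\text{Noise}}.\tag{2}$$
*Bias and variance are finite and nonnegative, and*
$$\operatorname{Var}(\hat P)=\inf_{R\in\mathcal P}\mathbb E[D(\hat P,R)].\tag{3}$$
*The subgradient in (2) can be chosen as a function of $\mathbf S(Q)$ alone, as in (1), simultaneously for all $\hat P$ and $Q$, if and only if $\mathbf S(Q)=\mathbf S(Q')$ implies $D(\cdot,Q)=D(\cdot,Q')$.*

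*Proof.* By propriety, $G^*(\mathbf S(P))=\sup_R(-D(P,R))=0$ for every $P$. Hence
$$D_{G^*,Q}(\mathbf S(Q),g)=G^*(g)-\big(g(Q)-G(Q)\big)\ge0$$
for all $g$, so $Q$ is a subgradient. For $g=\mathbb E[\mathbf S(\hat P)]$, we have $g(R)-G(R)=-\mathbb E[D(\hat P,R)]$. This gives (3) and
$$\operatorname{Bias}(\hat P,Q)=\mathbb E[D(\hat P,Q)]-\operatorname{Var}(\hat P),\tag{4}$$
which is (2).

For the last claim, a constant prediction $\hat P=P$ has variance zero and bias $D(P,Q)$. If the subgradient depends only on $\mathbf S(Q)$, then so does $D(P,Q)$. Conversely, under the stated condition we select one $Q'$ in each level set of $\mathbf S$. By (4), using $Q'$ in place of $Q$ does not change the bias. ∎

For strictly proper scores, (2) reduces to (1). For the binary 0-1 loss, the targets with $Q(1)=0.6$ and $Q(1)=0.9$ have the same $\mathbf S(Q)$, but the wrong label has divergence $0.2$ and $0.8$, respectively. Thus no generalized inverse of $\mathbf S$ makes (1) true for this score, while (2) holds.

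## 2.2 The Variance as the Reducible Error

The function $\mathbb E[\mathbf S(\hat P)]$ need not be the score of any prediction, even up to a constant. For finitely many outcomes, Neyman and Roughgarden (2021, Theorem 4.1) find the pool with the best worst-case gain over a random member. They assume a continuous strictly proper score for which $\nabla G$ has convex range, and extend the pool beyond that case by Bregman minimization (see also Neyman, 2024). On general outcome spaces, the required minimizer may not exist. The following result does not need one.

**Theorem 2.** *Let $S$ be proper and assume that*

- *(M) $\mathcal P$ is closed under countable mixtures, and*
- *(C) $L((1-t)P+tQ,Q)\to L(P,Q)$ as $t\downarrow0$, for all $P,Q\in\mathcal P$.*

*Then, for every random prediction $\hat P$ and every $\varepsilon>0$, there is one $P_*\in\mathcal P$ with*
$$D(P_*,Q)\le\operatorname{Bias}(\hat P,Q)+\varepsilon\qquad\text{for all }Q\in\mathcal P.$$
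*Consequently,*
$$\operatorname{Var}(\hat P)=\sup_{P\in\mathcal P}\ \inf_{Q\in\mathcal P}\big(\mathbb E[L(\hat P,Q)]-L(P,Q)\big).\tag{5}$$

The proof adapts the ordering argument of Ekeland (1974) and Brézis and Browder (1976). As in Simons (1972), countable convex combinations take the place of completeness.

*Proof.* Put $F(R):=\mathbb E[D(\hat P,R)]\ge0$. For $\tau\in[0,\infty)$, write $P\to_\tau P'$ if
$$P'=e^{-\tau}P+(1-e^{-\tau})R\ \text{ for some }R\in\mathcal P,\qquad F(P')\le F(P)-\varepsilon\tau.$$
Then $P\to_0P$, and $P\to_\tau P'\to_{\tau'}P''$ implies $P\to_{\tau+\tau'}P''$.

Start from any $P_0$. Let $s_n\le F(P_n)/\varepsilon$ be the supremum of the step lengths available from $P_n$. Choose $P_n\to_{\tau_n}P_{n+1}$ with $\tau_n\ge s_n/2$, and call the added component $R_n$. The tails $T_n:=\sum_{j\ge n}\tau_j$ are finite because $F\ge0$. We have
$$e^{-T_{n+1}}P_{n+1}=e^{-T_n}P_n+(e^{-T_{n+1}}-e^{-T_n})R_n.$$
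So the measures $e^{-T_n}P_n$ increase to a countable mixture $P_*\in\mathcal P$. By (M), $P_*=e^{-T_n}P_n+(1-e^{-T_n})R_n'$ for some $R_n'\in\mathcal P$.

Dominated convergence gives $L(P,P_n)\to L(P,P_*)$ for every $P$. By propriety,
$$D(P,P_*)=\lim_n\big(L(P,P_n)-L(P_*,P_n)\big)\le\liminf_nD(P,P_n).$$
Fatou's lemma yields $F(P_*)\le\liminf_jF(P_j)\le F(P_n)-\varepsilon T_n$, so $P_n\to_{T_n}P_*$. If $P_*\to_\tau P'$, it follows that $\tau\le s_n\le2\tau_n$ for all $n$, and hence $\tau=0$.

Now fix $Q$ and let $Q_t:=(1-t)P_*+tQ$ for $0<t<1$. Since no step of positive length leaves $P_*$, and since $L(Q_t,P_*)\ge H(P_*)$,
$$F(P_*)+\varepsilon\log(1-t)<F(Q_t)\le(1-t)F(P_*)+t\big(\mathbb E[L(\hat P,Q)]-L(Q_t,Q)\big).$$
We subtract $(1-t)F(P_*)$, divide by $t$, and let $t\downarrow0$. By (C) and (3),
$$\mathbb E[L(\hat P,Q)]-L(P_*,Q)\ge F(P_*)-\varepsilon\ge\operatorname{Var}(\hat P)-\varepsilon.$$
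With (4), this proves the first claim and "$\le$" in (5). The reverse inequality follows from $L(P,Q)\ge H(Q)$ and (3). ∎

Neither assumption can be omitted.

- The binary 0-1 loss on the full simplex violates only (C). If $\hat P$ picks each label with probability $\frac12$, the two sides of (5) are $0$ and $-\frac12$.
- Let $\mathcal Y$ be the finitely supported sequences in $\ell^2$, let $\mathcal P$ be the finitely supported distributions, and let $S$ be the squared error of the mean. This violates only (M). If $\hat P=\delta_{e_n}$ with probability $2^{-n}$, then $\mathbb E[S(\hat P,y)]-S(P,y)$ is a nonconstant affine function of $y$ for every $P$. So the right-hand side of (5) is $-\infty$.

# 3 Bias-Variance-Covariance Decompositions via Pooling

In this section, we classify covariance decompositions, first for pooling rules and then for pools of a fixed size. Throughout, $R_Q:=L(A(\cdot),Q)$ denotes the expected score of the pooled prediction.

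## 3.1 Ensembles of All Sizes

Given $r$ positions in an ensemble and two candidate members for each, the **mixed difference** of order $r$ is the alternating sum of $R_Q$ over the $2^r$ choices, with all other members fixed.

**Lemma 1.** *If $(S,A)$ is $k$-determined at size $m$, all mixed differences of order $k+1$ vanish at that size. If they vanish at all sizes for a pooling rule, then on the measures in $\mathcal E$ supported in a given finite set, $R_Q$ is a polynomial of degree at most $k$ in the weights.*

*Proof.* Encode the choices by $k+1$ bits. The uniform laws on the strings of even and of odd parity have the same $k$-dimensional marginals. Equality of the two errors is the first claim.

Now fix $P_0,\dots,P_n$ and $m>k$. For $j\in\mathbb N_0^n$ with $|j|\le m$, let $\varphi(j)$ be the value of $R_Q$ for $j_i$ copies of $P_i$ and $m-|j|$ copies of $P_0$. Every forward difference of $\varphi$ of order $k+1$ within this grid is a mixed difference. Newton's formula therefore reduces to
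$$\varphi(j)=\sum_{|\alpha|\le k}\binom j\alpha\Delta^\alpha\varphi(0),$$
a polynomial of degree at most $k$ in $j/m$. The grid determines such a polynomial, so the sizes $m$ and $mm'$ give the same one. Hence all sizes do. ∎

**Theorem 3.** *A proper score $S$ with a stable pooling rule $A$ is pairwise determined if and only if there are a real vector space $V$, a link $a\colon\mathcal P\to V$, and positive semi-definite inner products $\langle\cdot,\cdot\rangle_Q$ on $V$, for $Q\in\mathcal P$, such that always*
$$L\big(A(P_1,\dots,P_m),Q\big)=H(Q)+\Big\|\frac1m\sum_{i=1}^ma(P_i)-a(Q)\Big\|_Q^2.\tag{6}$$
*In this case, let $\hat P_1,\dots,\hat P_m$ be arbitrarily dependent, with $\hat a_i:=a(\hat P_i)$ square-integrable in the Hilbert space generated by $\langle\cdot,\cdot\rangle_Q$. With $C_{ij}:=\mathbb E\langle\hat a_i-\mathbb E\hat a_i,\hat a_j-\mathbb E\hat a_j\rangle_Q$, we have*
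$$\mathbb E\big[L(A(\hat P_1,\dots,\hat P_m),Q)\big]=\underbrace{\Big\|\frac1m\sum_i\mathbb E\hat a_i-a(Q)\Big\|_Q^2}_{\text{Bias}}+\underbrace{\frac1{m^2}\sum_iC_{ii}}_{\text{Variance}}+\underbrace{\frac1{m^2}\sum_{i\ne j}C_{ij}}_{\text{Covariance}}+\underbrace{H(Q)}_{\text{Noise}}.\tag{7}$$
*If moreover $D(P,Q)=0$ implies $\mathbf S(P)=\mathbf S(Q)$, the link can be chosen such that*
$$a\big(A(P_1,\dots,P_m)\big)=\frac1m\sum_{i=1}^ma(P_i).\tag{8}$$

For a strictly proper score, (6) with $m=1$ makes the link injective. Equation (8) then says that the pooling rule must be a quasi-arithmetic mean.

*Proof.* Expanding the square in (6) gives (7), and hence pairwise determination. For the converse, define
$$F_Q(P,P'):=2L(A(P,P'),Q)-\tfrac12L(P,Q)-\tfrac12L(P',Q).$$
For finitely supported signed measures $\nu,\nu'$ on $\mathcal P$, put
$$W_Q(\nu,\nu'):=\sum_{P,P'}\nu(P)\nu'(P')F_Q(P,P').$$
A polynomial of degree at most two on a simplex is determined by its values at the vertices and edge midpoints. At these points, $R_Q(\nu)=W_Q(\nu,\nu)$ by construction. By Lemma 1, this identity holds on all of $\mathcal E$.

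Let $V$ be the space of finitely supported signed measures on $\mathcal P$ with total mass zero. We claim that
$$W_Q(\delta_Q,h)=0\quad\text{and}\quad W_Q(h,h)\ge0\qquad\text{for all }h\in V.\tag{9}$$
It suffices to treat $h\ne0$ with rational coefficients. Let $\rho$ be uniform on the support of $h$. For rational $t\in(0,1)$, put $\nu_t:=(1-t)\delta_Q+t\rho$ and $Q_t:=A(\nu_t)$.

We now use the pooled prediction $Q_t$ as the target. For small rational $s$ of either sign, $\nu_t+sh\in\mathcal E$, and propriety gives
$$W_{Q_t}(\nu_t+sh,\nu_t+sh)=L(A(\nu_t+sh),Q_t)\ge H(Q_t)=W_{Q_t}(\nu_t,\nu_t).$$
Hence $W_{Q_t}(\nu_t,h)=0$ and $W_{Q_t}(h,h)\ge0$. By stability, $F_{Q_t}(P,P')\to F_Q(P,P')$ as $t\downarrow0$ for each of the finitely many pairs involved. This proves (9).

Set $\langle h,h'\rangle_Q:=W_Q(h,h')$ and $a(P):=\delta_P-\delta_{P_0}$ for a fixed $P_0$. By (9), $R_Q(\nu)=H(Q)+\|\nu-\delta_Q\|_Q^2$, which is (6).

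For the last claim, let $P:=A(\nu)$ and $h:=\nu-\delta_P$. Then $\|h\|_P^2=D(P,P)=0$. So $D(A(\delta_P+h/2),P)=0$, and by assumption $A(\delta_P+h/2)$ has the same expected scores as $P$. For every $Q$, the quadratic $s\mapsto\|\delta_P+sh-\delta_Q\|_Q^2$ thus takes the same value at $s=0,\frac12,1$. It follows that $\|h\|_Q=0$ for all $Q$. Dividing $V$ by the common null space of the inner products gives (8). ∎

## 3.2 Kernel Scores as the Target-Independent Case

Unlike the variance in (2), the variances and covariances in (7) may depend on the target. We now determine when they do not.

We say that $S$ is **of kernel type** if $D(P,Q)=\|\mu_P-\mu_Q\|_{\mathcal H}^2$ for an affine map $\mu$ from $\mathcal P$ into a Hilbert space $\mathcal H$. Kernel scores have this form, with $\mu$ the mean embedding. If $\mathcal P$ contains the point masses, the condition gives $S(P,y)=S(\delta_y,y)+\|\mu_P-\mu_{\delta_y}\|_{\mathcal H}^2$.

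**Corollary 1.** *For a proper score on a convex $\mathcal P$, the following are equivalent.*

1. *The score is of kernel type.*
2. *With the linear pool, it is pairwise determined at size $3$.*
3. *Some pooling rule satisfies (6) with an inner product which does not depend on $Q$.*

*Any rule as in 3 has the same expected scores as the linear pool.*

*Proof.* The implication $1\Rightarrow2$ follows from (6) with $a=\mu$. For the other implications, we may normalize any link so that $a(P_0)=0$ and $V=\operatorname{span}a(\mathcal P)$.

$2\Rightarrow3$. Let $m>3$ and let $R$ be the mean of $P_4,\dots,P_m$. Then
$$\frac1m\sum_{i=1}^mP_i=\frac13\sum_{i=1}^3\Big(\frac3mP_i+\Big(1-\frac3m\Big)R\Big).$$
So the mixed differences of order three vanish at all sizes. The proof of Theorem 3 uses only this and stability, and yields (6).

Consider a simplex spanned by finitely many elements of $\mathcal P$, with barycentric coordinates $p$ for the prediction and $q$ for the target. At rational points, $L$ agrees with a polynomial $\Lambda(p,q)$ which is quadratic in $p$ and affine in $q$. Propriety gives $\partial_p\Lambda(q,q)=0$ in directions tangent to the simplex, first at interior rational $q$ and then identically.

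The constant tensor $T(g;h,k):=\partial_q\partial_p^2\Lambda[g,h,k]$ is symmetric in $h,k$. Differentiating the last identity twice along $g$ gives $T(g;g,k)=0$, so $T$ is antisymmetric in its first two arguments. Alternating the two exchanges three times gives $T=-T$, hence $T=0$.

By (6), $\|a(P)-a(P')\|_Q^2$ is half the second derivative of $\Lambda$ in $p$ along the edge from $P$ to $P'$. As the simplex may contain any two targets, this number does not depend on $Q$. Polarization gives 3.

$3\Rightarrow1$. Let $\mu_P$ be the image of $a(P)$ in the Hilbert space generated by $V$. Then $D(P,Q)=\|\mu_P-\mu_Q\|^2$, and
$$L(P,Q)-L(P_0,Q)=\|\mu_P\|^2-2\langle\mu_P,\mu_Q\rangle$$
is affine in $Q$. The vectors $\mu_P$ span a dense subspace, so $\mu$ is affine. The final claim now follows from (6). ∎

The size $3$ is minimal, since the law of a pair always determines the error of two members.

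Target dependence permits further scores. For positive $C^2$ densities on a torus, the score of Hyvärinen (2005) has $D(P,Q)=\frac12\mathbb E_Q|\nabla\log p-\nabla\log q|^2$. It satisfies (6) with $a(P)=\nabla\log p$ and the normalized geometric mean as pool. Its divergence is not symmetric, so it is not of kernel type.

## 3.3 Ensembles of a Fixed Size

Theorem 3 uses arbitrarily large ensembles. One could still hope for a special pool which works only for, say, five members. We rule this out in the smooth case.

Let $X$ be a Banach space of signed measures and $\mathcal P$ an open convex subset of a translate of $X$. Examples are the open simplex and the positive $C^2$ densities on a torus. Derivatives are Fréchet derivatives.

**Theorem 4.** *Let $S$ be proper with $L(\cdot,Q)\in C^2$ for every $Q$, and let $A$ be a $C^2$ pool of one size $m\ge5$. Then $(S,A)$ is pairwise determined at size $m$ if and only if (6) and (8) hold at this size for a Banach space $V$, an open $C^1$ link $a$, and continuous positive definite inner products $\langle\cdot,\cdot\rangle_Q$.*

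*Proof.* Sufficiency follows from (7). For necessity, we denote elements of $\mathcal P$ also by $o,x,y,z$, and tuples by $\mathbf x$. We repeatedly use the following elementary fact.

> $(*)$ An affine function on $\mathcal P$ which vanishes at a point and is nonnegative near it vanishes identically. In particular, identities which are affine in $Q$ extend from any nonempty open set to $\mathcal P$.

Expand $R_Q$ into mixed differences around a constant tuple. By Lemma 1, the terms of order at least three vanish. By symmetry of $A$,
$$R_Q(\mathbf x)=\sum_{i<j}f_Q(x_i,x_j),$$
where $f_Q$ is symmetric, $C^2$, and affine in $Q$. Such a representation is unique on any set $U^m$, as the tuples $(x,\dots,x)$ and $(x,y,\dots,y)$ show.

Let $M_Q:=\partial_1\partial_2f_Q$. Let $h_Q$ be the Hessian of $L(\cdot,Q)$ at its minimizer $Q$, which is positive semi-definite. If $A(\mathbf x)=Q$ and $J_i:=\partial_iA(\mathbf x)$, the chain rule gives
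$$\partial_iR_Q(\mathbf x)=0,\qquad M_Q(x_i,x_j)[v,w]=h_Q[J_iv,J_jw]\quad(i\ne j).\tag{10}$$

*Step 1: the mixed derivative factorizes locally.* Fix $o\in\mathcal P$ and put $B_Q:=M_Q(o,o)$. At $(o,\dots,o)$, all $J_i$ equal $I/m$. Since $m\ge5$, the implicit function theorem gives a ball $U$ around $o$ and a $C^2$ map
$$\xi(x,y,Q)=(x,y,o,o,z,\dots,z),\qquad x,y,Q\in U,$$
with $A(\xi(x,y,Q))=Q$ and $\xi(o,o,o)=(o,\dots,o)$. We choose $U$ so small that all $J_i$ are invertible at these tuples.

At $\xi(x,x,Q)$, symmetry gives $J_1=J_2$ and $J_3=J_4$. By (10),
$$M_Q(x,x)[v,v]-2M_Q(x,o)[v,w]+B_Q[w,w]=h_Q[J_1v-J_3w,J_1v-J_3w]\ge0.\tag{11}$$
Let $E(x):=J_3^{-1}J_1$, evaluated at $\xi(x,x,o)$. Then $E$ is $C^1$ and $E(o)=I$. For $w=E(x)v$, the left-hand side of (11) is affine in $Q$, nonnegative on $U$, and zero at $Q=o$. By $(*)$, it vanishes for all $Q$. Thus $w=E(x)v$ minimizes (11) for every $Q\in U$, and
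$$M_Q(x,o)[v,\cdot]=B_Q[E(x)v,\cdot].\tag{12}$$

At $\xi(x,y,Q)$, Equations (10) and (12) give $h_Q[J_1v-J_3E(x)v,J_4\,\cdot]=0$. Since $J_4$ is onto, we may insert $J_2w$ as the second argument. Using (10) and (12) once more,
$$M_Q(x,y)[v,w]=M_Q(o,y)[E(x)v,w]=B_Q[E(x)v,E(y)w].\tag{13}$$
By $(*)$, this holds for all $x,y\in U$ and all $Q\in\mathcal P$.

*Step 2: the theorem holds locally.* Define
$$a(x):=\int_0^1E(o+s(x-o))(x-o)\,ds.$$
This map is $C^1$ with $a(o)=0$ and derivative $I$ at $o$, so it gives coordinates near $o$. Integrating (13) along the segments from $o$ to $x$ and to $y$ yields
$$f_Q(x,y)-f_Q(x,o)-f_Q(o,y)+f_Q(o,o)=B_Q[a(x),a(y)].$$
With $u_i:=a(x_i)$ and $\bar u:=\frac1m\sum_iu_i$, it follows that
$$R_Q(\mathbf x)=\tfrac{m^2}2B_Q[\bar u,\bar u]+\sum_ig_Q(u_i)$$
for $C^1$ functions $g_Q$ which are affine in $Q$.

By (10), the derivatives in $u_1$ and $u_2$ both vanish at $\xi(x,y,Q)$. Subtracting them gives $g_Q'(a(x))=g_Q'(a(y))$ for all $x,y,Q$ near $o$. By $(*)$, all $g_Q$ are therefore affine on one common ball around $0$. After replacing $U$ by a smaller neighborhood,
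$$R_Q(\mathbf x)=\ell_Q(\bar u)\qquad\text{for all }\mathbf x\in U^m,\ Q\in\mathcal P.\tag{14}$$
Here, $\ell_Q$ is a continuous polynomial of degree at most two on $X$, affine in $Q$.

For $Q\in U$, propriety makes $a(Q)$ a local minimizer of $\ell_Q$. So
$$\ell_Q(u)=H(Q)+\|u-a(Q)\|_Q^2\qquad(Q\in U),\tag{15}$$
where the quadratic part $\|\cdot\|_Q^2$ is positive semi-definite. By $(*)$, its closed null space $N$ is the same for all $Q\in U$, and every $\ell_Q$ is invariant under translation by $N$. We pass to $V:=X/N$.

We have constructed, around any point, a *chart* $(U,V,a,\ell)$. By this we mean that $a\colon U\to V$ is open and $C^1$ with surjective derivative, and that (14) and (15) hold with positive definite inner products.

*Step 3: the charts have a common link.* Let $(U,V,a,\ell)$ and $(\tilde U,\tilde V,\tilde a,\tilde\ell)$ overlap. On the overlap, both $a(x)=a(y)$ and $\tilde a(x)=\tilde a(y)$ are equivalent to $D(x,y)=0$. Hence $\tilde a=T\circ a$ for a homeomorphism $T$ between open sets.

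For $\mathbf x$ near a constant tuple in the overlap, $Q:=A(\mathbf x)$ lies in the overlap as well. Then (14) and (15) give (8) for both links. So $T$ preserves means of $m$ points on some ball. It preserves midpoints, as we see by placing $m-2$ of the points at the midpoint of the other two. Being continuous, $T$ agrees on this ball with a continuous affine map $T_0$.

The map $T_0$ is injective and open, hence an isomorphism. Further, $\tilde\ell_Q\circ T_0=\ell_Q$ holds on the ball, and thus everywhere. Consequently, $(\tilde U,V,T_0^{-1}\circ\tilde a,\ell)$ is a chart.

The points covered by charts with a given $(V,\ell)$ therefore form an open and closed set, which is all of $\mathcal P$. The links of these charts agree on overlaps, because $a(Q)$ is the unique minimizer of $\ell_Q$. We obtain one link $a\colon\mathcal P\to V$ such that (15) holds for all $Q$, and (14) holds near every constant tuple.

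*Step 4: the formula holds for distant members.* Expand $\ell_Q(\bar u)=\sum_{i<j}f_Q^0(x_i,x_j)$ with $f^0_Q$ symmetric, and put $e_Q:=f_Q-f_Q^0$. Write $x\sim y$ if all $e_Q$ vanish on a common neighborhood of $(x,y)$. This relation is open and symmetric. It is reflexive by Step 3 and the uniqueness of the pair representation.

Suppose $x\sim z$ and $z\sim y$. For $(x',y')$ near $(x,y)$ and $x_3,\dots,x_m$ near $z$,
$$R_Q(x',y',x_3,\dots,x_m)=\ell_Q(\bar u)+e_Q(x',y').$$
Take $x_3=\dots=x_m=z$, and let $Q_*$ be the pooled prediction. By (10), the derivative of $R_{Q_*}$ in $x_3$ vanishes. Since the derivative of $a$ is onto, $\bar u$ is a stationary point of $\ell_{Q_*}$, so $\bar u=a(Q_*)$. For every $Q$, the left-hand side is then $L(Q_*,Q)=\ell_Q(\bar u)$. Hence $e_Q(x',y')=0$, which shows $x\sim y$.

An open equivalence relation on a connected set has one class. Thus (14) holds on $\mathcal P^m$, which is (6). Taking $Q=A(\mathbf x)$ gives (8). ∎

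# 4 The Log Score in Classification and on Continuous Spaces

Besides kernel scores, the main examples in Gruber (2025) are the log score and the kernel spherical score. The latter has $L(P,Q)=-\langle\mu_P,\mu_Q\rangle_{\mathcal H}/\|\mu_P\|_{\mathcal H}$ for nonzero mean embeddings. We first show that these scores admit no decomposition of any finite order in their usual settings.

**Proposition 1.** *Let $S$ be the log score on the open simplex with $d\ge2$ classes, or a kernel spherical score for which $\mu_P/\|\mu_P\|_{\mathcal H}$ is not constant. Then no pooling rule, stable or not, is $k$-determined for any $k$. For the log and the spherical score on the open simplex, no $C^2$ pool of size $m\ge5$ is pairwise determined.*

*Proof.* Suppose $P_t$ is indexed by the rationals of an interval, and every $L(P_t,Q)$ is a polynomial in $t$ of degree at most $k$. We show that $\mathbf S(P_t)$ is constant.

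For the log score, the targets span $\mathbb R^d$, so each $-\log P_t(y)$ is a polynomial $r_y(t)$. By analyticity, $\sum_ye^{-r_y(t)}=1$ for all real $t$. Hence $r_y\ge0$, and each nonconstant $r_y$ tends to $+\infty$ as $t\to\infty$. The terms with constant $r_y$ therefore already sum to one, and there are no others.

For the kernel spherical score, put $u_t:=\mu_{P_t}/\|\mu_{P_t}\|_{\mathcal H}$, and let $u(t)$ be its Lagrange interpolant through $k+1$ nodes. The difference $u(t)-u_t$ lies in the span of the $\mu_Q$ and is orthogonal to all of them, so it is zero. A polynomial curve with constant norm is constant.

By Lemma 1, a $k$-determined rule would give the curve $P_t=A((1-t)\delta_P+t\delta_{P'})$ for any $P,P'$, which is a contradiction when $\mathbf S(P)\ne\mathbf S(P')$. For a fixed size, Theorem 4 would give a nontrivial segment in the open set $a(\mathcal P)$. Along it, the expected scores are quadratic and not all constant, again a contradiction. ∎

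The argument for the log score needs a finite sum, and its conclusion fails on continuous spaces. The reason is Girsanov's classical formula, by which the log-likelihood of a diffusion is quadratic in its drift. Razafindralambo et al. (2026) use the related path-space Kullback–Leibler divergence to study ensembles of diffusion models.

**Theorem 5.** *Let $\lambda$ be an atomless probability measure on a standard Borel space. There are a convex set $\mathcal P$, dense in total variation among all distributions with a $\lambda$-density, and a stable pooling rule on $\mathcal P$, such that the log score $S(P,y)=-\log\frac{dP}{d\lambda}(y)$ satisfies (6), (7), and (8).*

*Proof.* Any two such probability spaces are related by a measure-preserving Borel isomorphism (Kechris, 1995, Theorem 17.41). This preserves densities, mixtures, and total variation. We may thus assume that $\lambda$ is Wiener measure on $C[0,1]$.

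Let $V$ be the space of bounded predictable processes, modulo $dt\otimes\lambda$-null sets. For $b\in V$, define $P_b$ by the density
$$Z^b:=\exp\Big(\int_0^1b_t\,dy_t-\frac12\int_0^1b_t^2\,dt\Big),$$
and let $\mathcal P:=\{P_b:b\in V\}$. The density process $Z^b_t$ determines $b$, so $a(P_b):=b$ is well defined. We pool by averaging drifts, which is (8).

By Girsanov's theorem (Revuz and Yor, 1999, Chapter VIII), $y_t-\int_0^tc_s\,ds$ is a Brownian motion under $P_c$. Therefore
$$L(P_b,P_c)=\tfrac12\mathbb E_{P_c}\int_0^1(b_t-c_t)^2\,dt-\tfrac12\mathbb E_{P_c}\int_0^1c_t^2\,dt.$$
This gives (6) with $\langle b,b'\rangle_Q=\frac12\mathbb E_Q\int_0^1b_tb'_t\,dt$, and (7) follows.

The mixture $\theta P_b+(1-\theta)P_c$ has the bounded drift
$$\frac{\theta Z_t^bb_t+(1-\theta)Z_t^cc_t}{\theta Z_t^b+(1-\theta)Z_t^c},$$
so $\mathcal P$ is convex. As $s\downarrow0$, the densities $Z^{c+s(b-c)}$ converge to $Z^c$ in probability and are bounded in $L^4(\lambda)$. They thus converge in $L^2(\lambda)$. Since all scores lie in $L^2(\lambda)$, the rule is stable.

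Last, densities $Z$ which are bounded above and away from zero are dense in total variation. By martingale representation (Revuz and Yor, 1999, Chapter V), such a $Z$ has a density process $Z_t=1+\int_0^t\eta_s\,dy_s$ with $\eta\in L^2(dt\otimes\lambda)$. Then $Z=Z^c$ for the square-integrable drift $c_t=\eta_t/Z_t$. For the truncations $c^{(n)}:=c\,\mathbf 1_{|c|\le n}\in V$, we have $Z^{c^{(n)}}\to Z$ in probability. Scheffé's lemma gives convergence in total variation. ∎

On path space, this pool is the usual average of drifts. On $\mathbb R^d$, it depends on the chosen isomorphism, so there Theorem 5 is an existence statement.

# 5 Conclusion and Outlook

## 5.1 Summary

The bias-variance decomposition holds for every proper score once the target serves as the subgradient. Under (M) and (C), its variance term is exactly the error which can be removed without knowing the target. A covariance term is much more restrictive. For stable pooling rules, and for smooth pools of any fixed size $m\ge5$, it exists exactly when the excess error is quadratic in an averaged link. This class contains the kernel scores as its target-independent case, but also the Hyvärinen score and the log score of diffusions.

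## 5.2 Open Challenges

Theorem 4 needs a fifth member to move the pooled prediction while four members stay fixed. We do not know whether it holds for general pools of size three or four, or without smoothness; Corollary 1 settles the linear pool already at size three. We also do not know whether stability can be dropped from Theorem 3. Finally, countably infinite outcome spaces lie between Proposition 1 and Theorem 5, and we leave the log score on such spaces open.
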